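# Minimax-Optimal Front-Door Learners for Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Front-door (FD) adjustment identifies a heterogeneous treatment effect (HTE) despite hidden confounding of treatment and outcome. Jung (2025) gave debiased learners for this effect, with sufficient conditions for the oracle rate. We determine its minimax rate up to constants when the propensity score is $\alpha$-smooth, the effect is $s$-smooth, and the remaining nuisances are $\beta$-smooth. A new *FD-HO-Learner* attains the rate for any finite mediator, even if the propensity score has no smoothness. This gives a necessary and sufficient condition for the oracle rate. The rate has three regimes, one more than under back-door adjustment. In the third, the information lies in triples of nearby observations, and the FD effect is polynomially harder to estimate than a back-door effect, even with uniform covariates.

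**Keywords:** Front-door adjustment, Heterogeneous treatment effects, Minimax rates, Higher-order debiasing

## 1 Introduction

Hidden common causes of a treatment $X$ and an outcome $Y$ invalidate ordinary covariate adjustment. The front-door criterion (Pearl, 1995) restores identification when the effect passes through a suitable observed mediator $Z$. In the application of Jung (2025), $X$ is a seat-belt law, $Z$ is belt use and $Y$ is fatality. The target is the effect $\tau(C)$ at covariates $C\in[0,1]^d$.

Jung bounds the error of his FD-DR-Learner by a regression error plus a nuisance remainder, and gives a stagewise bound for his FD-R-Learner. These results leave open when the oracle rate is attainable, and what the best rate is otherwise. We answer both questions in the Hölder model of §2. Put $\bar\alpha\triangleq\min(\alpha,\beta)$ and

$$
D_0\triangleq2+\frac ds,\qquad D_1\triangleq\frac d{\bar\alpha+\beta},\qquad D_2\triangleq\Big(1-\frac{\bar\alpha}\beta\Big)D_1 .
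$$

The minimax root-mean-squared error has order $n^{-\rho}$, where

$$
\boxed{\ \rho\triangleq\min\Big\{\frac1{D_0},\ \frac2{D_0+D_1},\ \frac3{D_0+D_1+D_2}\Big\}.\ }\tag{1}
$$

Our contributions are the following.

1. **FD-HO-Learner.** We construct a higher-order learner with error $O(n^{-\rho})$, with no logarithmic loss and no assumed rates for intermediate learners (Thm. 1).
2. **Matching lower bound.** No estimator does better, even if $C$ is known to be uniform (Thm. 2).
3. **Sharp comparisons.** The oracle rate is attainable exactly when $\bar\alpha+\beta\ge ds/(2s+d)$ (Cor. 1). The third term of (1) separates the front-door problem from the back-door problem (§4.1).

§2 states the model, §3 the learner and §4 the lower bound. The proofs are in Appendix A.

### 1.1 Related works

For back-door effects, Nie and Wager (2021) and Kennedy (2023) analyze the R- and DR-Learners. Kennedy et al. (2024) obtain the pointwise minimax exponent

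$$
\rho_{\rm BD}=\min\Big\{\frac1{D_0},\ \frac2{D_0+d/(\alpha+\beta)}\Big\}
$$

under conditions on the covariate law. Liu and Neykov (2026) treat global losses. Hou and Li (2026) establish the low-smoothness rate under uniform covariates and show that rough covariate densities can slow it.

For the front-door model, Fulcher et al. (2020) and Guo et al. (2023) study robust estimation of average effects. Jung (2025) is the closest work on heterogeneous effects. We know of no earlier minimax rate for that target.

Several of our tools are borrowed:

- The local polynomial estimating equation follows Kennedy et al. (2024). Estimating each factor on its own fold follows Newey and Robins (2018).
- Truncated multiresolution products go back to Kerkyacharian and Picard (1996) and Robins et al. (2008).
- The lower bound uses mixtures as in Robins et al. (2009) and Kennedy et al. (2024), and clusters of design points in the spirit of Gao and Han (2020).
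- A close pair with more distant neighbors also drives the rough-design results of Aronow and Lopatto (2026), Dobriban et al. (2026) and Hou and Li (2026). Here that geometry comes from the estimand and persists under a uniform design.

## 2 Problem Setup

The data are $n$ independent copies of $V=(C,X,Z,Y)$, with $X\in\{0,1\}$, $Z\in\{0,\dots,K-1\}$ for a fixed $K\ge2$, and $|Y|\le1$. Let $f$ be the unknown density of $C$, and write

$$
e_x(c)\triangleq\Pr(X=x\mid c),\quad q(z\mid xc)\triangleq\Pr(Z=z\mid x,c),\quad m(zxc)\triangleq\mathbb E[Y\mid z,x,c].
$$

The conditional FD criterion identifies the effect as

$$
\tau(c)=\sum_{z,x}\{q(z\mid1c)-q(z\mid0c)\}\,e_x(c)\,m(zxc).\tag{2}
$$

For binary $Z$ this is Jung's factorization $\tau=b\Gamma$, with $b=q(1\mid1c)-q(1\mid0c)$ and $\Gamma=\sum_xe_x\{m(1xc)-m(0xc)\}$.

For $\gamma>0$, let $\|g\|_{(\gamma)}$ be the Hölder norm. It is the maximum of the sup norms of the derivatives of order less than $\gamma$ and of the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of order $\lceil\gamma\rceil-1$. Put $\|g\|_{(0)}\triangleq\|g\|_\infty$.

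**Assumptions.** Fix $\alpha\ge0$, $\beta>0$ and $s>0$ with $s\ge\bar\alpha$. Fix also $L\ge1$ and $0<c_0\le1/(8K)$. The model $\mathcal P$ consists of the laws satisfying:

- **(A1)** $f,\ e_x,\ q\ge c_0$.
- **(A2)** $\|e_1\|_{(\alpha)}\le L$.
- **(A3)** $\|f\|_{(\beta)},\ \|q(z\mid x\cdot)\|_{(\beta)},\ \|m(zx\cdot)\|_{(\beta)}\le L$.
- **(A4)** $\|\tau\|_{(s)}\le L$.

The restriction $s\ge\bar\alpha$ is natural because (2) is always $\bar\alpha$-smooth. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters, and $n$ is sufficiently large.

### 2.1 Preliminaries: Scales and Regimes

Set

$$
\varepsilon\triangleq n^{-\rho},\qquad h\triangleq1/\lceil\varepsilon^{-1/s}\rceil,\qquad \ell_1\triangleq\varepsilon^{1/(\bar\alpha+\beta)},\qquad \ell_2\triangleq\ell_1^{1-\bar\alpha/\beta}.
$$

Since $D_2\le D_1$, definition (1) gives

$$
\varepsilon^2\cdot nh^d\cdot\min(1,n\ell_1^d)\cdot\min(1,n\ell_2^d)\asymp1.\tag{3}
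$$

The three terms of (1) are active in the following regimes.

| Regime | Condition | Scales |
|---|---|---|
| I | $D_1\le D_0$ | $n\ell_1^d\ge1$ |
| II | $D_1>D_0$ and $2D_2\le D_0+D_1$ | $n\ell_1^d\to0$, $\ n\ell_2^d\ge1$ |
| III | $2D_2>D_0+D_1$ | $n\ell_1^d\le n\ell_2^d\to0$ |

Partition $[0,1]^d$ into cubes $Q$ of side $h$, called *windows*. On a given window, write $\langle g\rangle\triangleq h^{-d}\int_Qg$.

## 3 FD-HO-Learner

Replacing $\alpha$ by $\bar\alpha$, and $\beta$ by $\min(\beta,s)$, enlarges the model after a change of $L$. It preserves $\rho$, because $s\le\beta$ forces Regime I. For the upper bound we therefore assume $\alpha\le\beta\le s$.

For a bounded statistic $O=O(V)$, define

$$
[O](c)\triangleq f(c)\,\mathbb E[O\mid C=c],\qquad p_x\triangleq[\mathbb I(X=x)]=fe_x .
$$

Projections of $[O]$ have unbiased estimators at every resolution. We will express $fp_0p_1\tau$ through products of such functions, and recover $\tau$ by a local polynomial fit with weight $fp_0p_1$.

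Because $D_0>2$, we have $\rho/(\alpha+\beta)\le2/\{D_0(\alpha+\beta)+d\}<2/(2\beta+d)$. So we can fix $\eta>0$ such that $\delta_n\triangleq n^{-\beta/(2\beta+d)}\log n$ satisfies

$$
n^{-2/d}\lesssim\delta_n^{2/\beta}\lesssim n^{-\eta}\ell_1.\tag{4}
$$

Put $\omega\triangleq(n^{-\eta}\ell_1)^{\beta-\alpha}$, so that $\omega\ell_1^{2\alpha}\le\varepsilon$.

**Linearization.** Let $W\triangleq(\mathbb I(Z=z),\,Y\mathbb I(Z=z))_z$, $\nu_x(c)\triangleq\mathbb E[W\mid x,c]$ and $\nu\triangleq(\nu_0,\nu_1)$. The coordinates of $\nu_x$ are $q_{xz}=q(z\mid xc)$ and $y_{xz}=q_{xz}m(zxc)$. Then

$$
\tau=\sum_xe_x\Phi_x(\nu),\qquad \Phi_x(\nu)\triangleq\sum_z(q_{1z}-q_{0z})\,y_{xz}/q_{xz}.
$$

Given pilot estimates $\hat\nu$ and $\hat p_x$, let $\Lambda_{x,x'}\triangleq(\partial\Phi_x/\partial\nu_{x'})(\hat\nu)$. Define two pseudo-outcomes, with all functions evaluated at $C$:

$$
S\triangleq(2X-1)\Lambda_{1-X,X}(W-\hat\nu_X),\qquad T\triangleq\Phi_X(\hat\nu)+(\Lambda_{X,X}-\Lambda_{1-X,X})(W-\hat\nu_X).
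$$

The linearization remainder is

$$
\varrho\triangleq\sum_xp_x\{\Phi_x(\nu)-\Phi_x(\hat\nu)-\nabla\Phi_x(\hat\nu)(\nu-\hat\nu)\}.
$$

If $\alpha>0$, we approximate it by a polynomial. Let $u_x\triangleq[\mathbb I(X=x)(W-\hat\nu_x)]=p_x(\nu_x-\hat\nu_x)$. For a large fixed $M$, put

$$
\tilde\delta_x\triangleq\frac{u_x}{\hat p_x}\sum_{i=0}^{M-1}\Big(1-\frac{p_x}{\hat p_x}\Big)^i,\qquad
\tilde\varrho\triangleq\sum_xp_x\sum_{2\le|\iota|\le M}\frac{\partial^\iota\Phi_x(\hat\nu)}{\iota!}(\tilde\delta_0,\tilde\delta_1)^\iota .
$$

Expand $p_0p_1\tilde\varrho$ into monomials in $p_0,p_1$ and the coordinates of $u_0,u_1$. Each coefficient is a known function of $c$ and can be absorbed into the first factor. Each monomial then has the form $\prod_{i=1}^r[O_i]$ for known statistics $O_i$. Let $\mathcal L$ list these tuples $(O_1,\dots,O_r)$. If $\alpha=0$, let $\tilde\varrho=0$ and let $\mathcal L$ be empty.

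**Lemma 1 (Pilots and Linearization).** *For a sufficiently large constant $M$, there are pilots for which the following hold with probability $1-O(1/n)$, uniformly over $\mathcal P$.*

1. *The functions $a_x\triangleq\mathbb E[S\mid X=x,C=\cdot\,]$ satisfy $\|a_x\|_{(\beta)}\lesssim1$, and*
$$[T]=f(\tau-a_1+a_0)-\varrho,\qquad\|\varrho\|_{(\alpha)}\lesssim\omega .$$
2. *We have $\|\tilde\varrho-\varrho\|_\infty\lesssim\varepsilon$, and each tuple in $\mathcal L$ satisfies $\prod_i\|[O_i]\|_{(\alpha)}\lesssim\omega$.*
3. *The statistics $S$, $T$ and $O_i$ are uniformly bounded.*

**Truncated products.** Divide $Q$ into equal cubes of side $t_0\asymp n^{-1/d}$. This is possible because $nh^d\to\infty$ by (3). Refine dyadically to sides $t_j=2^{-j}t_0$. Let $k$ and $k'$ be the least $j\ge0$ with $t_j\le\ell_1$ and $t_j\le\ell_2$, respectively. By (3),

$$
2^{d(k+k')}/(nh^d)\asymp\varepsilon^2.\tag{5}
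$$

For $j\le k$, let $\Pi_j$ be the Lebesgue $L_2$ projection onto piecewise polynomials of degree at most $R\triangleq3\lceil s\rceil$ on the level-$j$ cubes. In a product of $r$ factors, let $\Pi_{k+1}$ be the projection with degree $rR$ on the level-$k$ cubes.

Put $\Delta_0\triangleq\Pi_0$ and $\Delta_j\triangleq\Pi_j-\Pi_{j-1}$, with kernels $\Delta_j(c,c')$. Fix $\vartheta\in(0,1)$ with $1-\vartheta\le\eta/4$, and with $\vartheta>2\alpha/\beta$ if $\beta>2\alpha$.

**Definition 1 (Truncated Product).** Let $r\ge3$. For $\mathbf j\in\{0,\dots,k\}^{r-1}\times\{0,\dots,k+1\}$, sort the entries as $j_{(1)}\ge j_{(2)}\ge\cdots$. Call $\mathbf j$ *retained* if

$$
j_{(3)}\le k'+\vartheta(k-j_{(2)})\quad\text{and}\quad j_{(i)}=0\ \text{ for all }i\ge4.\tag{6}
$$

For disjoint folds $\mathcal D_1,\dots,\mathcal D_r$ and a polynomial $\psi$, define

$$
\widehat{\mathcal M}_\psi(O_1,\dots,O_r)\triangleq\sum_{\mathbf j\text{ retained}}\Big\langle\psi\prod_{i=1}^r\frac1{|\mathcal D_i|}\sum_{V\in\mathcal D_i}\Delta_{j_i}(\cdot,C)\,O_i(V)\Big\rangle .
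$$

Its mean is $\mathcal M_\psi([O_1],\dots,[O_r])$, where

$$
\mathcal M_\psi(g_1,\dots,g_r)\triangleq\sum_{\mathbf j\text{ retained}}\Big\langle\psi\prod_i\Delta_{j_i}g_i\Big\rangle .
$$

**Lemma 2 (Error of Truncated Products).** *Let $r$ be fixed and let the folds have size $\asymp n$. Let $\psi$ have degree at most $2\lceil s\rceil$ and be $O(1)$ on $Q$.*

1. *If $|O_i|\lesssim1$, then $\operatorname{Var}\widehat{\mathcal M}_\psi(O_1,\dots,O_r)\lesssim\varepsilon^2$.*
2. *If $\|g_1\|_{(\beta)},\|g_2\|_{(\alpha)},\|g_3\|_{(\alpha)}\lesssim1$, then $\mathcal M_\psi(g_1,g_2,g_3)=\langle\psi g_1(\Pi_kg_2)g_3\rangle+O(\varepsilon)$.*
3. *If $\prod_i\|g_i\|_{(\alpha)}\lesssim\omega$, then $\mathcal M_\psi(g_1,\dots,g_r)=\langle\psi\prod_ig_i\rangle+O(\varepsilon)$.*

Removing $\Pi_k$ in part 2 can cost $\ell_1^{2\alpha}$, which is much larger than $\varepsilon$ when $\alpha<\beta$. The learner combines its products so that these costs cancel.

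**Definition 2 (FD-HO-Learner).** Split the sample into a fixed, sufficiently large number of nearly equal folds $\mathcal D_0,\mathcal D_1,\dots$

1. Fit the pilots on $\mathcal D_0$ and form $S$, $T$ and $\mathcal L$.
2. On each window, take a $\langle\cdot\rangle$-orthonormal basis $(\psi_i)$ of the polynomials of degree less than $s$. Compute
$$
\begin{aligned}
\hat G_{ii'}&\triangleq\widehat{\mathcal M}_{\psi_i\psi_{i'}}(1,1-X,X),\\
\hat N_i&\triangleq\widehat{\mathcal M}_{\psi_i}(1,1-X,XS)-\widehat{\mathcal M}_{\psi_i}(1,X,(1-X)S)\\
&\qquad+\widehat{\mathcal M}_{\psi_i}(T,1-X,X)+\sum_{\mathbf O\in\mathcal L}\widehat{\mathcal M}_{\psi_i}(\mathbf O).
\end{aligned}
$$
3. Set $\hat\theta=\hat G^{-1}\hat N$ if $\lambda_{\min}(\hat G)\ge c_0^5/4$, and $\hat\theta=0$ otherwise.
4. Return $\hat\tau_{\rm HO}=\sum_i\hat\theta_i\psi_i$, clipped to $[-2,2]$.

**Theorem 1 (Error Analysis of FD-HO-Learner).**
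$$
\sup_{P\in\mathcal P}\ \sup_{c\in[0,1]^d}\mathbb E\{\hat\tau_{\rm HO}(c)-\tau(c)\}^2\lesssim n^{-2\rho}.
$$

## 4 Minimax Lower Bound

Let $\mathcal P_0\subset\mathcal P$ be the submodel with $f\equiv1$ and $Y\in\{-1,1\}$.

**Theorem 2 (Lower Bound).** *For every $c\in(0,1)^d$, with infima over all estimators,*
$$
\inf_{\hat\tau}\sup_{P\in\mathcal P_0}\mathbb E\{\hat\tau(c)-\tau(c)\}^2\gtrsim n^{-2\rho},\qquad
\inf_{\hat\tau}\sup_{P\in\mathcal P_0}\mathbb E\|\hat\tau-\tau\|_{L_2(P)}^2\gtrsim n^{-2\rho}.
$$

The proof in Regime III exploits the factorization $\tau=b\Gamma$. Both factors can oscillate at scale $\ell_2$ while their product stays smooth. We correlate this oscillation with the local variance of a propensity score that oscillates at scale $\ell_1$. This hides a shift of $\tau$ from single observations and from pairs. Detecting it takes two points within distance $O(\ell_1)$ and a third within $O(\ell_2)$. A window holds about $nh^d\cdot n\ell_1^d\cdot n\ell_2^d$ such triples, which is the count in (3).

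**Corollary 1 (Minimax Rate and Sharp Quasi-Oracle Condition).** *The minimax mean squared error over $\mathcal P$, in $L_2(P)$ or at an interior point, has order $n^{-2\rho}$. The oracle order $n^{-2s/(2s+d)}$ is attainable if and only if*
$$
\min(\alpha,\beta)+\beta\ \ge\ \frac{ds}{2s+d}.
$$

### 4.1 Comparison with FD-DR, FD-R and Back-Door Learners

**FD-DR-Learner.** For binary $Z$, expanding the conditional bias in Theorem 1 of Jung (2025) gives

$$
\hat b\sum_{x,z}(2z-1)e_x\Big(\frac q{\hat q}-1\Big)(m-\hat m)+\hat\Gamma\sum_x(2x-1)\Big(\frac{e_x}{\hat e_x}-1\Big)(q-\hat q)(1\mid xc)-(\hat b-b)(\hat\Gamma-\Gamma).
$$

With nuisance fits at the usual optimal rates, that theorem yields, up to logarithms, the exponent

$$
\rho_{\rm DR}=\min\Big\{\frac1{D_0},\ \frac\beta{2\beta+d}+\frac{\bar\alpha}{2\bar\alpha+d}\Big\}.
$$

We have $\rho_{\rm DR}<1/D_1$ and $\rho\ge\min(1/D_0,1/D_1)$. Hence $\rho>\rho_{\rm DR}$ whenever $\rho_{\rm DR}$ falls short of the oracle exponent.

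**FD-R-Learner.** Its bound contains the error of learning $b$. In $\mathcal P$ this factor is only $\beta$-smooth, so the bound cannot uniformly give an exponent above $\beta/(2\beta+d)$.

**Back-door learners.** When $\alpha\le\beta$, the first two terms of (1) give $\rho_{\rm BD}$. The FD exponent is then strictly smaller exactly in Regime III, that is, when

$$
\frac{d(\beta-2\alpha)}{\beta(\alpha+\beta)}>2+\frac ds .
$$

| $(\alpha,\beta,s,d)$ | Regime | $\rho_{\rm DR}$ | $\rho$ (minimax) | $\rho_{\rm BD}$ |
|---|---|---|---|---|
| $(2,2,10,10)$ | I | 0.286 | **0.333** | 0.333 |
| $(1,1,10,10)$ | II | 0.167 | **0.250** | 0.250 |
| $(1/4,1,20,20)$ | III | 0.058 | **0.097** | 0.105 |

## 5 Conclusion and Discussion

**Summary.** Thms. 1 and 2 give the minimax rate for heterogeneous FD effects under (A1)–(A4). They replace a sufficient condition for the oracle rate by a necessary and sufficient one, and they exhibit a third-order regime under uniform covariates.

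**Limitations & future work.** (i) *Smoothness.* The functions $f$, $q$ and $m$ share one index. If their indices differ, Thm. 1 applies with the smallest, but it need not be sharp. (ii) *Mediators.* Continuous mediators are not covered. (iii) *Implementation.* The learner uses the smoothness indices and many folds. It is designed to attain the rate, and we have not studied its finite-sample performance.

## A Proofs

We use three standard facts about Hölder norms on a cube. They are submultiplicative up to a constant. Composition with a fixed smooth function preserves boundedness of the norm. Finally, $\|g\|_{(\alpha)}\lesssim\|g\|_\infty^{1-\alpha/\beta}\|g\|_{(\beta)}^{\alpha/\beta}$ for $0\le\alpha\le\beta$.

### A.1 Proof of Lemma 1

*Pilots.* On cubes of side $\asymp n^{-1/(2\beta+d)}$, regress $W$ on the polynomials of degree less than $\beta$, separately in each treatment arm. Since $c_0^2\le p_x\le L$, the rescaled population Gram matrices are well conditioned. Apply Bernstein's inequality to the Gram entries and the noise terms, with a union bound over cubes. This gives sup-norm error $O(\delta_n)$ for $\nu$ with probability $1-O(1/n)$. If $\alpha>0$, a histogram of side $\asymp n^{-1/(2d)}$ likewise estimates $p_x$ with polynomially small sup-norm error.

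By Arzelà–Ascoli, the set of functions $\nu$ arising in $\mathcal P$ contains a finite $1/n$-net in sup norm. Let $\hat\nu$ be the net point closest to the regression fit, and define $\hat p_x$ in the same way. The error orders are unchanged. In addition, $\|\hat\nu\|_{(\beta)}\lesssim1$, $\|\hat p_x\|_{(\alpha)}\lesssim1$ and $\hat p_x\ge c_0^2$.

Both $\nu$ and $\hat\nu$ take values in the convex set $\{c_0\le q_{xz}\le1,\ |y_{xz}|\le1\}$, on which $\Phi_x$ is smooth. This proves part 3. Interpolation and (4) give

$$
\|\nu-\hat\nu\|_{(\alpha)}^2\lesssim\delta_n^{2(\beta-\alpha)/\beta}\lesssim\omega.\tag{7}
$$

*Part 1.* We have $a_1=\Lambda_{0,1}(\nu_1-\hat\nu_1)$ and $a_0=-\Lambda_{1,0}(\nu_0-\hat\nu_0)$, so $\|a_x\|_{(\beta)}\lesssim1$. Using $e_0+e_1=1$,

$$
a_1-a_0+\mathbb E[T\mid C=\cdot\,]=\sum_xe_x\Big\{\Phi_x(\hat\nu)+\sum_{x'}\Lambda_{x,x'}(\nu_{x'}-\hat\nu_{x'})\Big\}=\tau-\varrho/f .
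$$

By Taylor's formula with integral remainder, each term of $\varrho$ is a product of two coordinates of $\nu-\hat\nu$ and a function of bounded $\alpha$-norm. So (7) gives $\|\varrho\|_{(\alpha)}\lesssim\omega$.

*Part 2.* If $\alpha=0$, then $\|\varrho\|_\infty\lesssim\omega\le\varepsilon$. If $\alpha>0$, the geometric sum gives

$$
\tilde\delta_x=(\nu_x-\hat\nu_x)\{1-(1-p_x/\hat p_x)^M\}.
$$

Hence $\|\tilde\varrho-\varrho\|_\infty\lesssim\delta_n^{M+1}+\max_x\|p_x-\hat p_x\|_\infty^M$, which is $O(\varepsilon)$ for a large fixed $M$. Every monomial contains at least two factors from $(u_0,u_1)$, each of $\alpha$-norm $O(\sqrt\omega)$. All its other factors have bounded $\alpha$-norm. ∎

### A.2 Proof of Lemma 2

Rescaling a fixed orthonormal basis gives $|\Delta_j(c,c')|\lesssim t_j^{-d}\,\mathbb I(|c-c'|_\infty\le2t_j)$. In particular, all the projections are bounded in sup norm. For $0\le\gamma\le\beta$, Taylor approximation then gives

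$$
\|g-\Pi_jg\|_\infty\lesssim\|g\|_{(\gamma)}t_j^\gamma,\qquad\|\Delta_jg\|_\infty\lesssim\|g\|_{(\gamma)}t_j^\gamma\quad(j\ge1\text{ in the second bound}).
$$

The product of $\psi$ with such a Taylor polynomial has degree at most $R$. So for $0\le\gamma,\gamma'\le\beta$, orthogonality gives

$$
|\langle\psi\,(g-\Pi_kg)\,g'\rangle|\lesssim\|g\|_{(\gamma)}\|g'\|_{(\gamma')}\,\ell_1^{\gamma+\gamma'}.\tag{8}
$$

*Part 1.* Fix a retained $\mathbf j$. The $r$ empirical factors are independent and have bounded means. Their covariance functions satisfy

$$
|\mathrm{Cov}_i(c,c')|\lesssim(nt_{j_i}^d)^{-1}\,\mathbb I(|c-c'|_\infty\le4t_{j_i})+n^{-1}.
$$

Thus $|\mathrm{Cov}_i|$ has supremum $O(2^{dj_i})$ and average $O(1/(nh^d))$ over $Q\times Q$.

The variance of the $\mathbf j$-th term is at most a constant times the sum, over nonempty $I\subset\{1,\dots,r\}$, of the average of $\prod_{i\in I}|\mathrm{Cov}_i|$. Use the average bound for the factor of highest level in $I$, and the supremum for the others. By (6), the variance is $O(2^{d(j_{(2)}+j_{(3)})}/(nh^d))$.

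Put $l=k-j_{(2)}$. There are $O(l+2)$ retained indices for each value of $(j_{(2)},j_{(3)})$. Sum the standard deviations, first over $j_{(3)}\le k'+\vartheta l$ and then over $l$. The total is at most a constant times

$$
(nh^d)^{-1/2}\sum_{l\ge0}(l+2)\,2^{d\{k+k'-(1-\vartheta)l\}/2},
$$

which is $O(\varepsilon)$ by (5).

*Omitted indices.* Write $t_{(i)}=t_{j_{(i)}}$. Suppose the first condition of (6) fails. Then $j_{(3)}\ge1$ and $j_{(2)}+j_{(3)}\ge\vartheta k$. Since $2^k\lesssim n$ by (5),

$$
t_{(2)}t_{(3)}\le t_0t_k2^{(1-\vartheta)k}\lesssim t_0\ell_1n^{\eta/4}.\tag{9}
$$

Also, (4) gives $t_0^2\lesssim n^{-\eta}\ell_1$.

The sum over *all* indices equals $\langle\psi(\Pi_kg_1)\cdots(\Pi_kg_{r-1})\,g_r\rangle$. Here $\Pi_{k+1}g_r$ has been replaced by $g_r$, which is allowed because the product of the other factors lies in the range of $\Pi_{k+1}$.

*Part 2.* The full sum differs from $\langle\psi g_1(\Pi_kg_2)g_3\rangle$ by

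$$
-\langle\psi(g_1-\Pi_kg_1)g_2g_3\rangle+\langle\psi(g_1-\Pi_kg_1)(g_2-\Pi_kg_2)g_3\rangle .
$$

This is $O(\ell_1^{\alpha+\beta})=O(\varepsilon)$ by (8) and the sup-norm bounds. Because $\beta\ge\alpha$, each omitted term is $O(t_{(3)}^\beta t_{(2)}^{2\alpha})$.

If $\beta>2\alpha$, sum over $j_{(1)}$ and over $j_{(3)}>k'+\vartheta l$. The omitted terms total at most a constant times

$$
\ell_2^\beta\ell_1^{2\alpha}\sum_{l\ge0}(l+2)2^{(2\alpha-\vartheta\beta)l}\lesssim\ell_2^\beta\ell_1^{2\alpha}=\varepsilon .
$$

If $\beta\le2\alpha$, then $\alpha>0$, and (9) bounds each omitted term by a constant times

$$
(t_{(2)}t_{(3)})^\beta t_0^{2\alpha-\beta}\lesssim t_0^{2\alpha}\ell_1^\beta n^{\eta\beta/4}\lesssim n^{-\eta\alpha/2}\varepsilon .
$$

There are $O(\log^3n)$ terms, so their sum is $O(\varepsilon)$.

*Part 3.* In the full sum, write $\Pi_kg_i=g_i-(g_i-\Pi_kg_i)$ and expand. Bound the terms with one residual by (8), and those with several residuals in sup norm. The error is $O(\omega\ell_1^{2\alpha})=O(\varepsilon)$.

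For an omitted index, either (9) holds and $j_{(3)}\ge1$, or at least four levels are positive. Therefore

$$
\prod_{i:\,j_i\ge1}t_{j_i}\lesssim\max(t_0^2\ell_1n^{\eta/4},\,t_0^4)\lesssim n^{-\eta/2}\ell_1^2 .
$$

The corresponding term is at most a constant times $\omega(n^{-\eta/2}\ell_1^2)^\alpha\le n^{-\eta\beta/2}\varepsilon$. There are $O(\log^rn)$ such terms. ∎

### A.3 Proof of Theorem 1

Since $|\tau|\le2$ and the estimate is clipped, failure of Lemma 1 contributes $O(1/n)=O(\varepsilon^2)$ to the risk. Condition on pilots for which the lemma holds. Fix a window and write $\Pi=\Pi_k$. Let $\theta$ be the Taylor polynomial of $\tau$ at its center, identified with its bounded coefficient vector. Then $|\tau-\theta|\lesssim h^s\le\varepsilon$ on $Q$.

*Bias.* Note that $[XS]=p_1a_1$, $[(1-X)S]=p_0a_0$ and $[T]=f(\tau-a_1+a_0)-\varrho$. By Lemma 1 and Lemma 2(3), the term $-\varrho$ and the list $\mathcal L$ together contribute

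$$
\langle\psi_ip_0p_1(\tilde\varrho-\varrho)\rangle+O(\varepsilon)=O(\varepsilon)
$$

to $\mathbb E\hat N_i$. Apply Lemma 2(2) to the other terms. Up to $O(\varepsilon)$, the $i$-th entry of $\mathbb E(\hat N-\hat G\theta)$ is

$$
\big\langle\psi_if\{p_1a_1\Pi p_0-p_0a_0\Pi p_1+(\tau-\theta-a_1+a_0)\,p_1\Pi p_0\}\big\rangle .
$$

The terms in $a_1$ cancel, and the term in $\tau-\theta$ is $O(\varepsilon)$. Since $p_0+p_1=f$, what remains is

$$
\langle\psi_ifa_0(p_1\Pi p_0-p_0\Pi p_1)\rangle=\langle\psi_i(f-\Pi f)\,fa_0p_0\rangle-\langle\psi_i(p_0-\Pi p_0)\,f^2a_0\rangle .
$$

Each term on the right pairs an $\alpha$-smooth function with a $\beta$-smooth one, so it is $O(\varepsilon)$ by (8). With Lemma 2(1), we obtain

$$
\mathbb E|\hat N-\hat G\theta|^2\lesssim\varepsilon^2.\tag{10}
$$

*Invertibility.* Let $\pi$ be a polynomial of degree less than $s$ with $\langle\pi^2\rangle=1$. By Lemma 2(2), the quadratic form of $\mathbb E\hat G$ at $\pi$ is $\langle\pi^2fp_1\Pi p_0\rangle+O(\varepsilon)$. On each level-$k$ cube $I$, Bessel's inequality gives

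$$
\int_Ip_1\Pi p_0=\int_Ip_0\Pi f-\int_I(\Pi p_0)^2\ge\int_Ip_0p_1-o(|I|)\ge\{c_0^4-o(1)\}|I|.
$$

Since $t_k/h\to0$, the function $\pi^2f$ varies by $o(1)$ on each $I$, uniformly in $\pi$. Hence $\lambda_{\min}(\mathbb E\hat G)\ge c_0^5-o(1)$.

By Lemma 2(1) and Chebyshev's inequality, $\lambda_{\min}(\hat G)<c_0^5/4$ has probability $O(\varepsilon^2)$. Outside that event, $|\hat\theta-\theta|\lesssim|\hat N-\hat G\theta|$. The basis is uniformly bounded on $Q$, so (10) proves the theorem. ∎

### A.4 Proof of Theorem 2

Here $\alpha,\beta,s$ are the original indices, and notation not defined in §§1–2 is local to this proof.

It suffices to treat binary $Z$. For $K>2$, split the value $0$ uniformly among $K-1$ labels, which changes neither $\tau$ nor the information in the data. Write $\bar q_0=1/4$ and $\bar q_1=3/4$.

**Step 1: Reduction to one window.** Let $\delta>0$ be a small constant. On $Q$, let $\kappa$ be $\delta^3\varepsilon$ times a fixed smooth bump rescaled to $Q$. The bump equals one at the center and is supported in the interior. Let $w$ be a rescaled smooth cutoff, also supported in the interior, with $w\kappa=\kappa$. Until the final choice of $\delta$, implicit constants and the generic constant $K_0$ do not depend on it.

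For $\sigma=\pm1$ we construct a random conditional law $\mathbf p^\sigma(c)\in\mathbb R^8$ of $(X,Z,Y)$. It equals a fixed law $\mathbf p_*$ near $\partial Q$, and every realization has $\tau=\text{const}+\sigma\kappa$.

Let $H^2$ be the squared Hellinger distance between the two mixture laws of the responses in $Q$, given $C_1,\dots,C_n$. We will show that all realizations satisfy (A1)–(A4) and that

$$
\mathbb EH^2\lesssim\delta^2+o(1).\tag{11}
$$

For small $\delta$, every test of $\sigma$ then has total error probability bounded away from zero. Use independent signs and latent variables in different windows. Assouad's argument (Tsybakov, 2009, Ch. 2) gives integrated risk $\gtrsim\sum_Q\int_Q\kappa^2\asymp\varepsilon^2$. A single window centered at $c$ gives the pointwise bound.

**Step 2: Regime I.** Let $q(1\mid xc)=\bar q_x$.

- If $s\ge\beta$, take $e_1=1/2$ and $m=2\sigma\kappa z$. Then $\tau=\sigma\kappa$.
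- If $s<\beta$, then $\alpha\le s$. Take $e_1=1/2+4\sigma\kappa$ and $m=zx/2$. Then $\tau=1/8+\sigma\kappa$.

These laws are in $\mathcal P_0$ for small $\delta$, and $\mathbb EH^2\lesssim nh^d\delta^2\varepsilon^2\lesssim\delta^2$ by (3).

**Step 3: Notation for Regimes II and III.** Now $D_1>d/s$, so $s>\bar\alpha+\beta$ and $\ell_1\le h$. In Regime III we also have $\ell_2\le h$, because $n\ell_2^d\to0$ and $nh^d\to\infty$. Put

$$
a\triangleq\delta\ell_1^{\bar\alpha},\qquad\mu\triangleq\delta\ell_2^\beta,\qquad\text{so that}\qquad\mu a=\delta^2\ell_1^\beta,\quad\mu a^2=\delta^3\varepsilon .
$$

Say that a function has *size $u$ at scale $\ell$* if its derivatives of each fixed order $j\ge0$ are $O(u\ell^{-j})$. Its $\gamma$-norm is then $O(u\ell^{-\gamma})$.

Choose a smooth compactly supported $\phi$ with $\sum_{i\in\mathbb Z^d}\phi(\cdot-i)^2=1$, and put $\phi_i(c)=\phi(c/\ell_1-i)$. Let the $\lambda_i$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Define

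$$
\zeta\triangleq\sum_i\phi_i\lambda_i,\qquad A\triangleq-\kappa\zeta/a .
$$

Then $\mathbb E\zeta^2=1$, and $A$ has size $\mu a$ at scale $\ell_1$.

**Step 4: Construction in Regime II.** Let $\xi=\sigma aw\zeta$, so that $\mathbb E[\xi A]=-\sigma\kappa$.

- If $\alpha\le\beta$, take $e_1=(1+\xi)/2$, $q(1\mid xc)=\bar q_x+(2x-1)\sigma\kappa+A$ and $m=z/2$. Then $\tau=1/4+\sigma\kappa$ and $\mathbb E[e_x\,q(1\mid xc)]=\bar q_x/2$.
- If $\alpha>\beta$, take $e_1=1/2$, $q(1\mid xc)=\bar q_x+\xi$ and $m=2\sigma\kappa(z-\bar q_x)+3A/8$. Then $\tau=\sigma\kappa$. Also $\mathbb E[q(z\mid xc)m(zxc)]=0$, because $2\bar q_x(1-\bar q_x)=3/8$.

Each perturbation has the required Hölder norm $O(\delta)$, so the laws are in $\mathcal P_0$. In both cases the law of the field $\xi$ is free of $\sigma$, and for a fixed vector $\mathbf p'$,

$$
\mathbb E\,\mathbf p^\sigma=\mathbf p_*,\qquad\mathbf p^\sigma-\mathbf p_*=\xi\mathbf p'+O(\mu a).\tag{12}
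$$

**Step 5: Construction in Regime III.** Here $\bar\alpha=\alpha$.

*An auxiliary field.* Fix an integer $N$ with $\ell_1^{\beta N}\le1/n$. Let $(H_j)$ be the orthonormal product Legendre polynomials in $\lambda$ of total degree $|j|\le N+1$. With $\boldsymbol\phi(c)=(\phi_i(c))_i$, define

$$
g_j(c)\triangleq\mathbb E\,\frac{H_j(\lambda)-H_j(\lambda-\zeta(c)\boldsymbol\phi(c))}{\zeta(c)},\qquad g(c)\triangleq\sum_jg_j(c)H_j(\lambda).
$$

The quotient is a polynomial in $\lambda$ and $\boldsymbol\phi(c)$, so $g_j$ has size one at scale $\ell_1$. Moreover:

- If $H_j$ involves a variable $\lambda_i$ with $\phi_i(c)=0$, then $g_j(c)=0$, because a mean-zero factor separates. So boundedly many $g_j$ are nonzero at each point, and their supports have diameter $O(\ell_1)$.
- By symmetry, $g_j=0$ for even $|j|$. So $g$ is odd in $\lambda$.
- If $H_j=\lambda_i$, then $g_j=\phi_i$.

For any polynomial $F$ of degree at most $N+1$, linearity shows that $\mathbb E[g(c)F]$ is the displayed expectation with $F$ in place of $H_j$. The linear form $\zeta(c)$ vanishes at $\lambda-\zeta(c)\boldsymbol\phi(c)$. Taking $F=\zeta(c)P$ therefore gives

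$$
\mathbb E[\{1-\zeta(c)g(c)\}P(\lambda)]=0\quad\text{whenever }\deg P\le N.\tag{13}
$$

*The two scales.* Partition $\mathbb R^d$ into cubes $J$ of side $\ell_2$. Assign each $j$ with $g_j\not\equiv0$ to a cube $J(j)$ meeting its support. Choose $\varpi_J$ of size one at scale $\ell_2$, supported within $O(\ell_2)$ of $J$, and equal to one on the support of every $g_j$ assigned to $J$.

Let $\chi_J$ and $\lambda'_j$ be independent random signs, independent of $\lambda$. Put $\theta_j\triangleq\mathbb I(|j|=1)-2a^2$, and define

$$
\bar B\triangleq\frac{2\kappa}{a^2}\sum_J\varpi_J\chi_J,\qquad B\triangleq\bar B+\sigma\kappa,
$$
$$
\xi\triangleq aw\Big\{\sigma g+\sum_jg_j\big(1+\tfrac12\sigma\theta_j\chi_{J(j)}\big)^{1/2}\lambda'_j\Big\}.
$$

*The law.* Set

$$
e_1=\frac{1+\xi}2,\qquad q(1\mid xc)=\bar q_x+(2x-1)B+A,\qquad m(zxc)=\frac z2+\frac{(2z-1)\,v_{xz}}{e_x\,q(z\mid xc)} .
$$

Here $v_{xz}=v_1$ if $x=z$, and $v_{xz}=v_2$ otherwise. The pair $v=(v_1,v_2)$ is chosen to solve

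$$
\frac{2t}{t^2-A^2}\,v_1+\frac{2(1-t)}{(1-t)^2-A^2}\,v_2=-\frac{\bar B}{2t-1}\quad\text{at both }\ t=\tfrac34+\bar B\pm\kappa.\tag{14}
$$

To solve this system, replace its second equation by the divided difference of the two, which extends smoothly to $\kappa=0$. At $\bar B=\kappa=A=0$, the determinant is the Wronskian of $2/t$ and $2/(1-t)$ at $3/4$, and this is nonzero. Hence $v=\bar B\,G(\bar B,\kappa,A^2)$ for a fixed function $G$ that is smooth near the origin. In particular, $v$ does not depend on $\sigma$ and is even in $A$.

*The effect.* With $t=3/4+B$, the values $q(z\mid xc)$ are $t\pm A$ for $x=z$ and $1-t\pm A$ for $x\ne z$. Also $b=2t-1$. By (14),

$$
\Gamma=\frac12+\sum_{x,z}\frac{v_{xz}}{q(z\mid xc)}=\frac12-\frac{\bar B}b,\qquad\text{so}\qquad\tau=\frac b2-\bar B=\frac14+\sigma\kappa .
$$

*Smoothness.* The field $\xi$ has size $a$ at scale $\ell_1$, and $B$ and $\bar B$ have size $\mu$ at scale $\ell_2$. So the perturbations of $e_1$ and $q$ have the required norms $O(\delta)$.

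Next, $m-z/2=\bar B\,\Psi(\bar B,\kappa,A,\xi)$ for a smooth $\Psi$. Write this as

$$
\bar B\,\Psi(\bar B,\kappa,0,0)+\bar B(A\Psi_1+\xi\Psi_2)
$$

with smooth $\Psi_1,\Psi_2$. The first term has size $\mu=\delta\ell_2^\beta$ at scale $\ell_2$. The second has size $\mu a=\delta^2\ell_1^\beta$ at scale $\ell_1$. Both have $\beta$-norm $O(\delta)$. Every realization is therefore in $\mathcal P_0$ for small $\delta$.

**Step 6: One- and two-point laws in Regime III.** Put $U_0\triangleq A+\xi B$ and $U_1\triangleq B+\xi A$. Then

$$
e_x\{q(1\mid xc)-\bar q_x\}=\tfrac12\{U_0+(2x-1)U_1\},
$$
$$
\mathbf p^\sigma(x,z,y)=\tfrac12e_x\,q(z\mid xc)(1+yz/2)+\tfrac12y(2z-1)v_{xz}.
$$

So $\mathbf p^\sigma-\mathbf p_*$ is a fixed linear function of $(\xi,U_0,U_1,v)$. We use two symmetries.

- **(S1)** Negating $(\lambda,\lambda')$ negates $(\xi,U_0)$ and fixes $(U_1,v)$.
- **(S2)** Negating $(\sigma,\lambda,\chi)$ fixes $\xi$ and negates $(U_0,U_1)$.

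Averaging over $\lambda'$ gives

$$
\mathbb E[U_1\mid\lambda,\chi]=\bar B+\sigma\kappa(1-\zeta g).\tag{15}
$$

By (S1), (13) and (15), the conditional means of $(\xi,U_0,U_1)$ given $\chi$ are $(0,0,\bar B)$. Each of $U_0$, $U_1-\bar B$ and $v-\mathbb E[v\mid\chi]$ is $O(\mu a)$. Hence

$$
\bar{\mathbf p}\triangleq\mathbb E[\mathbf p^\sigma\mid\chi]\ \text{ is free of }\sigma,\qquad\bar{\mathbf p}=\mathbf p_*+O(\mu),\qquad\mathbf p^\sigma-\bar{\mathbf p}=\xi\mathbf p'+O(\mu a).\tag{16}
$$

Now consider second moments at two points $c,c'$. By (S2), the law of the field $\xi$ and the second moments of $(U_0,U_1)$ are free of $\sigma$. The second moments of $v$ are free of $\sigma$ because $v$ is. By (S1), the cross moments between $(\xi,U_0)$ and $(U_1,v)$ vanish. Two cross moments remain.

The first is $\mathbb E[U_0(c)\xi(c')]$. We have

$$
\mathbb E[\xi(c)\xi(c')\mid\chi]=a^2w(c)w(c')\sum_jg_j(c)g_j(c')\big(2+\tfrac12\sigma\theta_j\chi_{J(j)}\big).
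$$

Also $\mathbb E[\bar B(c)\chi_{J(j)}]=2\kappa(c)/a^2$ whenever $g_j(c)\ne0$. The three parts of $U_0=A+\sigma\kappa\xi+\bar B\xi$ therefore give

$$
\mathbb E[U_0(c)\xi(c')]=\sigma\kappa(c)w(c')\sum_jg_j(c)g_j(c')\{-\mathbb I(|j|=1)+2a^2+\theta_j\}=0 .
$$

The second is $\mathbb E[v(c)U_1(c')]$. By (15), its $\sigma$-dependent part is

$$
\sigma\kappa(c')\,\mathbb E[v(c)\{1-\zeta(c')g(c')\}].
$$

Given $\chi$, Taylor expansion in $A$ approximates $v(c)$ by a polynomial of degree $N$ in $\lambda$, with error $O(\ell_1^{\beta N})=O(1/n)$. By (13), this part is $O(1/n)$. We conclude that

$$
\big|\mathbb E[\mathbf p^+(c)\otimes\mathbf p^+(c')]-\mathbb E[\mathbf p^-(c)\otimes\mathbf p^-(c')]\big|\lesssim1/n.\tag{17}
$$

**Step 7: Hellinger distance in Regimes II and III.** In Regime II, take $\chi$ constant, so that (12) is a case of (16). The mixture law of the responses at $c_1,\dots,c_r$ is $P_r^\sigma=\mathbb E\bigotimes_i\mathbf p^\sigma(c_i)$. Expand each factor as $\bar{\mathbf p}+(\mathbf p^\sigma-\bar{\mathbf p})$.

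- The term with no centered factor is free of $\sigma$.
- Terms with one centered factor have mean zero.
- In a term with at least two centered factors, replace each $\bar{\mathbf p}$ by $\mathbf p_*$ and each centered factor by $\xi\mathbf p'$. By (16), this changes the term by at most $K_0^r\mu a^2$. The new term has a mean free of $\sigma$.

Thus $|P_r^+-P_r^-|\le K_0^r\delta^3\varepsilon$ entrywise. All entries of $P_r^\pm$ are at least $K_0^{-r}$, so after enlarging $K_0$,

$$
H^2(P_r^+,P_r^-)\le K_0^r\delta^2\varepsilon^2.\tag{18}
$$

Let $\ell=\ell_1$ in Regime II and $\ell=\ell_2$ in Regime III. For a large constant $K_1$, join two design points of $Q$ if they lie within $K_1\ell$, and call them *close* if they lie within $K_1\ell_1$. Different connected components use disjoint latent variables. So $H^2$ is at most the sum of the squared Hellinger distances of the components.

If a component has no close pair, its responses are independent given $\chi$, with laws $\bar{\mathbf p}(c_i)$. It contributes zero.

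A component of size $r$ with a close pair has a spanning tree that contains this pair as an edge. By Cayley's formula, the expected number of such components is at most

$$
\frac{n^r}{r!}\,r^{r-1}\,h^d(2K_1\ell_1)^d(2K_1\ell)^{d(r-2)}\le K_0^r\,nh^d\,(n\ell_1^d)(n\ell^d)^{r-2}.
$$

Since $n\ell^d\to0$, the products of these counts with (18) form a geometric series dominated by its first term.

In Regime II, summing over $r\ge2$ gives $\mathbb EH^2\lesssim\delta^2\varepsilon^2\,nh^d\,n\ell_1^d$.

In Regime III, there are at most $n$ components of size two, and by (17) they contribute $O(1/n)$ in total. Summing over $r\ge3$ gives

$$
\mathbb EH^2\lesssim\delta^2\varepsilon^2\,nh^d\,n\ell_1^d\,n\ell_2^d+1/n .
$$

In both regimes, (3) yields (11). ∎

### A.5 Proof of Corollary 1

Combine Thm. 2 with Thm. 1, integrating the latter against $f$ for the $L_2(P)$ risk. Since $D_2\le D_1$, we have $\rho=1/D_0$ exactly when $D_1\le D_0$. This is the stated inequality. ∎
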